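# The adversarial lexicographic bandit: minimax regret with and without a known horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a bandit problem with $K$ arms and $m$ lexicographically ordered objectives whose rewards are chosen by an adversary. The learner has regret in an objective when some fixed arm does better in that objective and no worse in every more important one. For a known horizon $T$, we determine all attainable vectors of expected regrets up to constant factors: their product must be at least of order $T^{m-1}\sqrt{KT}$, and this suffices. The minimax regret is therefore $\Theta(K^{1/(2m)}T^{1-1/(2m)})$. For an unknown horizon and $m\ge2$, no learner has regret $O(T^\gamma)$ with $\gamma<1$, and the optimal almost sure rate is $T/(\log T)^{1/(m-1)}$. This holds even with two arms and full information. With two objectives, a fixed tolerance $\epsilon$ in the first restores square-root regret, at an unavoidable cost of a factor $1/\epsilon$ in the second. The results extend to swap regret and yield learning dynamics for approximate lexicographic correlated equilibria.

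**Key words:** Multiarmed bandit, adversarial rewards, lexicographic optimality, minimax regret, unknown horizon, correlated equilibrium

## 1. Introduction

A secondary user in a cognitive radio network should first avoid interfering with licensed users and then maximize its throughput. Tekin [1] modeled this as a multiarmed bandit (MAB) with two ordered objectives and stochastic rewards. His algorithm ALEX tolerates a loss of $\epsilon$ per round in objective 1. Beyond that tolerance, its regrets are $\tilde O(\sqrt{KT})$ in objective 1 and $\tilde O(\sqrt{KT}+K/\epsilon^2)$ in objective 2.

Rewards are no longer stationary when other users learn at the same time or a jammer is present. With one objective this does little harm. The minimax regret against an adversary is still of order $\sqrt{KT}$, and restarting at powers of two removes the need to know $T$. We ask what remains of these two facts under a lexicographic order, and whether the tolerance can be dispensed with.

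For a known horizon, we prove that expected regrets $R_1,\dots,R_m\le T$ are attainable together if and only if

$$\prod_{i=1}^m\frac{R_i}{T}\gtrsim\sqrt{\frac KT},$$

up to factors that depend only on $m$ (Theorems 1 and 2). For two objectives the minimax regret is $K^{1/4}T^{3/4}$. In comparison, tuning $\epsilon$ in ALEX gives $\tilde O(K^{1/3}T^{2/3})$ for stochastic rewards.

Our main result concerns an unknown horizon. For positive $\beta_1,\dots,\beta_m$, a learner can guarantee regret $O(T/\log^{\beta_i}T)$ in every objective $i$, almost surely, if and only if

$$\beta_2+\dots+\beta_m\le1$$

(Theorems 3 and 4 and Corollary 2). Average regret can thus be driven to zero in all objectives, but only at a logarithmic speed. Any horizon-free learner with regret $O(T^\gamma)$, $\gamma<1$, in objective 2 can be made to suffer linear regret in objective 1. Against an adversary, a tolerance like that of [1] is therefore necessary for fast learning.

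## 2. Related work

Lexicographic bandits were introduced with two objectives in [1, 2]. Hüyük and Tekin [3] obtained $\tilde O(T^{2/3})$ priority-based regret for any number of objectives. Xue et al. [4, 5] obtained single-objective rates in $T$ when the trade-off between objectives is bounded, and [6] allows corrupted observations. All of these works assume fixed mean rewards. Adversarial vector rewards have been studied under Pareto regret [7, 8], which does not order the objectives. To our knowledge, no minimax rates were known for lexicographic learning with arbitrary reward sequences.

Our upper bounds apply scalar adversarial algorithms [9–11] to a weighted sum of the objectives. Imitating a lexicographic order by decreasing weights is classical [12]. The new contributions are the lower bounds, which show that this method is optimal, and the speed at which the weights may change. Our comparison of reward vectors is analogous to the approximate leximin order of Hartman et al. [13]. The example in Section 3.2 follows the two-phase argument of Mannor et al. [14] for constrained online learning.

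Vector payoffs against an adversary are the subject of Blackwell's approachability theory [15], where knowing the horizon is known to help for nonconvex targets [15, 16]. That theory measures the distance to the target set. The closure of the set of lexicographically nonpositive vectors is the half-space $\{g:g^1\le0\}$, so this distance ignores every objective but the first.

## 3. Problem formulation

### 3.1. System model

There are $K\ge2$ arms and $m$ objectives, of which objective 1 is the most important. In round $t$, the adversary assigns each arm $b$ a reward vector $\boldsymbol r_t(b)\in[0,1]^m$. Simultaneously, the learner selects an arm $a(t)$, possibly at random, and then observes $\boldsymbol r_t(a(t))$.

An *oblivious* adversary fixes the reward sequence in advance. An *adaptive* adversary may use the learner's past selections. A learner is *horizon-free* if it is not given $T$. Superscripts on rewards and regrets index objectives, logarithms are natural, and $[x]_+=\max\{0,x\}$.

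### 3.2. Lexicographic comparison with a fixed arm

The advantage of arm $b$ over the learner is the vector

$$G_T(b):=\sum_{t=1}^T\big(\boldsymbol r_t(b)-\boldsymbol r_t(a(t))\big)\in[-T,T]^m .$$

We omit the time index when it is clear. Let $a_*$ be an arm whose total reward by round $T$ is lexicographically largest.

One cannot require all coordinates of $G_T(a_*)$ to be small. Let $T=3n$, and let arms 1 and 2 pay $(1,0)$ and $(0,1)$ during the first $n$ rounds. Suppose that the learner selects arm 1 in $x$ of these rounds in expectation. If all later rewards are zero, then $\mathrm E[G^1_T(a_*)]=n-x$. If instead arm 2 later pays $(1,0)$ and arm 1 pays nothing, then $\mathrm E[G_T^2(a_*)]=x$. One of these is at least $T/6$.

In the second sequence, however, a learner that switches arms at round $n$ earns more than either arm in objective 1. The lexicographic order ranks it above both. A loss in one objective should therefore count only when the learner is not strictly ahead in a more important one.

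### 3.3. Regret definition

The regret in objective $i$ is

$$\mathrm{Reg}^i(T):=\max\Big(\{0\}\cup\big\{G^i_T(b):\ G^j_T(b)\ge0\text{ for all }j<i\big\}\Big).\tag{1}$$

All $m$ regrets vanish exactly when no arm has a lexicographically larger total reward than the learner. We write $\mathrm{Reg}^i_*(T)$ for (1) restricted to $b=a_*$. Thus $\mathrm{Reg}^i_*\le\mathrm{Reg}^i$, with equality for $i=1$. We prove upper bounds for $\mathrm{Reg}^i$ and lower bounds for $\mathrm{Reg}^i_*$, so every result holds for both. The regret with tolerance is $\mathrm{Reg}^1_\epsilon(T):=[\mathrm{Reg}^1(T)-\epsilon T]_+$.

If rewards are replaced by fixed means, then $G^1_T(a_*)\ge0$ always holds. In that case $(\mathrm{Reg}^1_\epsilon,\mathrm{Reg}^2_*)$ is the $\epsilon$ lexicographic regret of [1], with positive parts taken after summing over rounds.

## 4. The learning algorithm

The algorithm, which we call SCALEX, feeds a weighted sum of the rewards to a scalar *base learner*. Its weights satisfy $1=w_1(t)\ge\dots\ge w_m(t)>0$, and each is nonincreasing in $t$.

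**Algorithm 1** SCALEX

1. **Input:** a base learner and weights $w_1(t),\dots,w_m(t)$.
2. In round $t$, select the arm $a(t)$ proposed by the base learner.
3. Return to it the reward $x_t(a(t))$, where $x_t(b):=\frac1m\sum_iw_i(t)r^i_t(b)\in[0,1]$.

Let $Z(T):=\max_b\big[\sum_{t\le T}(x_t(b)-x_t(a(t)))\big]_+$ be the regret of the base learner. We use two published guarantees. In both, $C$ is an absolute constant and the tuning does not depend on $\delta\in(0,1)$.

* **INF [10].** Given $T$, against an oblivious adversary, $Z(T)\le C\sqrt{KT}\log(2/\delta)$ with probability at least $1-\delta$. Hence $\mathrm E[Z(T)]\le C_0\sqrt{KT}$ for an absolute constant $C_0$.
* **Exp3-IX [11].** Its horizon-free version satisfies, against an adaptive adversary and for each $T$, $Z(T)\le C\sqrt{KT\log K}\log(2/\delta)$ with probability at least $1-\delta$. By the Borel–Cantelli lemma, $Z(T)=O(\sqrt T\log T)$ almost surely for fixed $K$.

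## 5. Regret analysis

The first lemma gives all our upper bounds. The cost of changing the weights appears in it as

$$W(T):=\sum_{j=2}^m\sum_{t=1}^{T-1}t\,\big(w_j(t)-w_j(t+1)\big).$$

**Lemma 1** *On every run of SCALEX,*

$$\mathrm{Reg}^i(T)\le\frac{mZ(T)+W(T)+T\sum_{j>i}w_j(T)}{w_i(T)} .$$

**Proof** For any arm $b$, summation by parts gives

$$mZ(T)\ge\sum_{t=1}^Tw(t)\cdot\big(G_t(b)-G_{t-1}(b)\big)=w(T)\cdot G_T(b)+\sum_{t=1}^{T-1}\big(w(t)-w(t+1)\big)\cdot G_t(b).$$

The last sum is at least $-W(T)$ because $G^j_t(b)\ge-t$. If $G^j_T(b)\ge0$ for all $j<i$, then $w(T)\cdot G_T(b)\ge w_i(T)G^i_T(b)-T\sum_{j>i}w_j(T)$. Combining these inequalities proves the claim. □

### 5.1. Known horizon

In this subsection the adversary is oblivious.

**Theorem 1** *Let $R_1,\dots,R_m\in(0,T]$ satisfy $\prod_iR_i\ge T^{m-1}\sqrt{KT}$. SCALEX with INF and the constant weights $w_i=\prod_{j<i}(R_j/T)$ has $\mathrm E[\mathrm{Reg}^i(T)]\le m(C_0+1)R_i$ for every $i$.*

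**Proof** Here $W(T)=0$ and $T\sum_{j>i}w_j/w_i\le mR_i$. The hypothesis gives $\sqrt{KT}/w_i\le T\prod_{j\ge i}(R_j/T)\le R_i$. Now apply Lemma 1. □

The lower bounds rest on the following dilemma. Suppose that the learner trails arm $b$ in objective 1. The adversary makes another arm $a$ slightly better in objective 1 and much worse in objective $i$. To overtake $b$ by selecting $a$, the learner must pass through a period in which it trails $b$ in both objectives. If it declines, it falls far behind $a$ in objective 1, and the adversary repeats the construction with the arms exchanged.

We say that the learner is *$s$-behind $(b,a)$* if $G^1(b)\ge s$ and $G^1(a)\ge-8000s$. Put $p_0:=10^{-4}$. The next lemma creates the first deficit.

**Lemma 2** *Let $n\ge K$. There is a random sequence of $n$ rounds, zero outside objective 1, and arms $a\ne b$ determined by it, such that every learner is $(\sqrt{Kn}/40)$-behind $(b,a)$ after round $n$ with probability at least $p_0$.*

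**Proof** Put $S=\sqrt{Kn}$. Use independent Bernoulli rewards, with mean $1/2+S/(4n)$ for one uniformly chosen arm and mean $1/2$ for the others. Let $b$ have the largest total reward and let $a$ be any other arm. For this distribution, Theorem 5.1 of [9] gives $\mathrm E[G^1(b)]\ge S/20$.

Condition on the chosen arm. For each fixed arm $e$, $G^1(e)$ is the sum of a drift of absolute value at most $S/4$ and a martingale of variance at most $n$. Thus $Y:=\max_e|G^1(e)|$ satisfies $\mathrm E[Y^2]\le S^2/8+2Kn\le3S^2$. By the Cauchy–Schwarz inequality,

$$S/20\le S/40+\sqrt{3S^2\Pr(G^1(b)\ge S/40)},$$

so $\Pr(G^1(b)\ge S/40)\ge1/4800$. Markov's inequality gives $\Pr(Y>200S)\le3/40000$. The difference of these two bounds exceeds $p_0$. □

Now suppose that a random reward sequence, independent of the learner, has been defined up to some round, along with arms $a\neq b$ determined by it. Fix $i\ge2$. Assume that objectives $2,\dots,i-1$ have been zero so far and that objective $i$ has been nonzero in at most $V$ rounds. Let $0<s\le V$, let the integer $Q\ge2^{15}$ divide $V$, and put $D=V/Q$.

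A *stage* consists of $(Q-1)V$ further rounds. In each of them, arm $a$ pays $\eta:=s/(V+2D)$ in objective 1, arm $b$ pays 1 in objective $i$, and all other rewards are zero.

**Lemma 3** *Suppose that the stage ends by round $T/3$ and that $\mathrm E[\mathrm{Reg}^i_*(T)]\le R$ on every reward sequence. The probability that the learner starts the stage $s$-behind $(b,a)$ but does not finish it $(Q-2^{13})s$-behind $(a,b)$ is at most $RQ^3/V$.*

**Proof** Let $\mathcal E$ be the event that the learner starts $s$-behind $(b,a)$. Let $N(t)$ count its selections of $a$ in the stage up to round $t$, and let $N$ be the final count. Define

$$\mathcal F_t:=\mathcal E\cap\{V+D<N(t)\le V+2D\}.$$

On $\mathcal F_t$ we have $G^1_t(b)\ge s-\eta N(t)\ge0$, $G^j_t(b)=0$ for $1<j<i$, and $G^i_t(b)\ge N(t)-V\ge D$.

Consider the sequence that agrees with ours up to round $t$, after which $b$ pays 1 in objective 1 and all other rewards are zero. The learner's behavior up to round $t$ is the same on both sequences. Since $t\le T/3$, the new sequence has $a_*=b$. After round $t$, $G^1(b)$ cannot decrease and the other coordinates of $G(b)$ do not change. Hence $D\Pr(\mathcal F_t)\le R$.

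If $\mathcal E$ occurs and $N\ge V+2D$, then at least $D$ of the events $\mathcal F_t$ occur. Summing over the rounds of the stage gives

$$\Pr(\mathcal E,\ N\ge V+2D)\le\frac{QVR}{D^2}=\frac{RQ^3}{V}.$$

On the rest of $\mathcal E$ we have $\eta N\le s$. The stage then ends with $G^1(b)\ge0$ and

$$G^1(a)\ge-8000s+\eta(Q-1)V-s=s\Big(\frac{Q-1}{1+2/Q}-8001\Big)\ge(Q-8004)s .$$

Since $8004\le2^{13}$, the claim follows. □

**Theorem 2** *For each $m$ there is $c_m>0$ with the following property. Let $T\ge6mK$ and $R_1,\dots,R_m\in(0,T]$. If a learner has $\mathrm E[\mathrm{Reg}^i_*(T)]\le R_i$ for every $i$ and every reward sequence, then*

$$\prod_{i=1}^mR_i\ge c_mT^{m-1}\sqrt{KT}.$$

**Proof** Below, $c$ denotes positive constants that depend only on $m$. Let $n=\lfloor T/(3m)\rfloor$ and let $B$ be the largest power of two not exceeding $n$. Start with the sequence of Lemma 2, with deficit $s=\sqrt{Kn}/40\ge1/20$. Then append one block of stages for each of $i=m,m-1,\dots,2$, in this order. The order ensures that objectives $2,\dots,i-1$ are still zero during block $i$.

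*One block.* Let $s_0$ be the current deficit, and let $V_0$ be the least power of two with

$$V_0\ge2^{47}mp_0^{-1}\max\{s_0,R_i\}.$$

For $k=0,1,\dots$, as long as $B/V_k\ge2^{15}$, run a stage with parameters $s_k$, $V_k$ and $Q_k=\min\{2^{15+k},B/V_k\}$. Then exchange $a$ and $b$ and set

$$V_{k+1}=Q_kV_k,\qquad s_{k+1}=(Q_k-2^{13})s_k .$$

These stages are well defined. The deficit never decreases, so $V_0\ge2^{15}$. Since $V_k\ge2^{15k}V_0$ and both $Q_k$ and $V_k$ are powers of two, $Q_k$ divides $V_k$. The ratio $s_k/V_k$ decreases, so $s_k\le V_k$. Before stage $k$, the block has used $V_k-V_0$ rounds. In particular, each block takes at most $B$ rounds, and the whole construction ends by round $T/3$.

By Lemma 3, the failure probabilities within the block sum to at most

$$\sum_{k\ge0}\frac{2^{45+3k}R_i}{2^{15k}V_0}\le\frac{2^{46}R_i}{V_0}\le\frac{p_0}{2m}.$$

Only the last $Q_k$ can differ from $2^{15+k}$, so $\sum_k2^{13}/Q_k\le3/4$. The final ratio $s_k/V_k$ is therefore at least $s_0/(4V_0)$. The final $V_k$ exceeds $2^{-15}B$. Thus, even if the block is empty, it ends with deficit at least

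$$2^{-17}s_0B/V_0\ge c\min\{T,\ s_0T/R_i\}.$$

*All blocks.* Set the remaining rewards to zero. With probability at least $p_0/2$, the event of Lemma 2 occurs and no stage fails. Since each $T/R_i\ge1$, we obtain

$$R_1\ge c\min\Big\{T,\ \sqrt{KT}\prod_{i=2}^m\frac T{R_i}\Big\}.$$

If the second term attains the minimum, as it does for $m=1$, we are done. Otherwise $R_1\ge cT$. In that case, restrict to sequences that are zero in objective 1 and apply the theorem inductively to objectives $2,\dots,m$. □

**Corollary 1** *Fix $m$ and let $T\ge6mK$. The minimax value of $\max_i\mathrm E[\mathrm{Reg}^i(T)]$ is $\Theta(K^{1/(2m)}T^{1-1/(2m)})$. For $m=2$ and $\sqrt{K/T}\le\epsilon\le1$, the optimal worst-case value of $\mathrm E[\mathrm{Reg}^2(T)]$ among learners that guarantee $\mathrm E[\mathrm{Reg}^1_\epsilon(T)]\le2C_0\sqrt{KT}$ is $\Theta(\sqrt{KT}/\epsilon)$.*

**Proof** For the first claim, take equal $R_i$ in Theorems 1 and 2. For the second, Lemma 1 with $w=(1,\epsilon)$ gives

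$$\mathrm{Reg}^1_\epsilon(T)\le2Z(T),\qquad\mathrm{Reg}^2(T)\le2Z(T)/\epsilon.\tag{2}$$

The lower bound is Theorem 2 with $R_1=\min\{T,(2C_0+1)\epsilon T\}$. □

With Exp3-IX as the base learner, the upper bounds hold against adaptive adversaries with $K\log K$ in place of $K$. The bounds in (2) then need no horizon.

### 5.2. Unknown horizon

Let $m\ge2$, regard $K$ as fixed, and put $L(t):=\log(t+e)$. To remove the tolerance, the weights of the lower objectives must tend to zero. Lemma 1 shows how slowly this should happen.

**Theorem 3** *Let $\beta_1,\dots,\beta_m>0$ satisfy $\beta_2+\dots+\beta_m\le1$. Run SCALEX with Exp3-IX and $w_i(t)=L(t)^{-(\beta_1+\dots+\beta_{i-1})}$. Against every adaptive adversary, $\mathrm{Reg}^i(T)=O(T/\log^{\beta_i}T)$ for all $i$, both almost surely and in expectation.*

**Proof** For $j\ge2$, the mean value theorem gives $t(w_j(t)-w_j(t+1))=O(L(t)^{-1-\beta_1})$. Splitting the sum over $t$ at $\sqrt T$, we get $W(T)=O(TL(T)^{-1-\beta_1})$. The same bound holds for $Z(T)$, almost surely and in expectation. Since $\beta_1+\dots+\beta_i\le1+\beta_1$, we have $L(T)^{-1-\beta_1}/w_i(T)\le L(T)^{-\beta_i}$. Also $w_j(T)/w_i(T)\le L(T)^{-\beta_i}$ for $j>i$. Now apply Lemma 1. □

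The next theorem shows that no method is faster. A single adversary works against all learners, including those that observe the rewards of every arm.

**Theorem 4** *Let $\rho_2,\dots,\rho_m$ be positive nonincreasing functions that tend to zero, and put*

$$P(T):=\sum_{l\ge0:\ 2^l\le T}\ \prod_{i=2}^m\rho_i(2^l).$$

*There is an adaptive adversary such that, for every learner, almost surely at least one of the following holds:*

*(a) for some $i\ge2$, $\mathrm{Reg}^i_*(T)\ge T\rho_i(T)/3$ for infinitely many $T$;*

*(b) $\displaystyle\limsup_{T\to\infty}\ \frac{\mathrm{Reg}^1_*(T)}{T}\exp\big(108^{m-1}P(T)\big)>0$.*

**Proof** Arms $3,\dots,K$ are copies of arm 2 and are identified with it. For $\{a,b\}=\{1,2\}$ and $d\in[-1,1]^m$, *offering $d$* means setting $\boldsymbol r_t(b)=(\mathbf 1+d)/2$ and $\boldsymbol r_t(a)=(\mathbf 1-d)/2$. If the learner selects $a$, then $d$ is added to $G(b)$. If it selects $b$, then $d$ is subtracted from $G(a)$. In each case the other vector is unchanged.

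The adversary alternates waiting periods with attacks. An attack is a sequence of steps, each of which either produces the inequality in (a) or at least doubles the deficit in objective 1.

*Waiting.* Offer $(\pm1,0,\dots,0)$ with independent fair signs. Whatever the learner does, $G^1(1)+G^1(2)$ moves as a simple random walk. Almost surely there is a round $\tau$ at which this sum is at least 2 and $\rho_i(\tau)\le1/72$ for all $i$. An attack then begins, with $b$ the arm that has the larger $G^1$.

*Invariants.* At the start of a step, after round $\tau$, write

$$g=G_\tau(b),\qquad h=G_\tau(a),\qquad u=h+3g,\qquad s=g^1 .$$

The adversary keeps positive numbers $\lambda_2,\dots,\lambda_m$. With $\Lambda:=\lambda_2$ and $H:=\Lambda s$, it maintains:

* (I1) $s\ge1$ and $|h^1|\le s$, so that $2s\le u^1\le4s$;
* (I2) $|g^j|\le\lambda_jg^1$ and $|u^j|\le\lambda_ju^1$ for all $j\ge2$;
* (I3) $\Lambda\ge2$, $\lambda_j\le\Lambda$ for all $j$, and $\tau\le12H$.

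When the attack begins, (I1) holds. Giving all $\lambda_j$ one sufficiently large value ensures (I2) and (I3).

*One step.* Let $i$ be the largest index in $\{3,\dots,m\}$ with $\lambda_i\le\Lambda/2$, or $i=2$ if there is none. Define a target $z$ by

$$z^j=0\quad(j<i),\qquad z^i=24H\rho_i(\tau),\qquad z^j=u^j/3\quad(j>i).$$

The invariants give $\|g\|_\infty\le H$ and $\|z\|_\infty\le4H/3$. Put $n=\lfloor3H\rfloor$, which is at least $7H/3$ because $H\ge2$. Then $d=(z-g)/n$ lies in $[-1,1]^m$. Offer $d$ until the learner has selected $a$ exactly $n$ times or $b$ exactly $3n$ times. This happens at a round $t\le\tau+4n\le24H$.

In the first case $G_t(b)=z$. The adversary then offers $(1,0,\dots,0)$ for $t+1$ rounds, which makes $b$ lexicographically optimal at round $T=2t+1$. During these rounds $G^1(b)$ does not decrease and the other coordinates do not change. Therefore

$$\mathrm{Reg}^i_*(T)\ge24H\rho_i(\tau)\ge t\rho_i(T)\ge T\rho_i(T)/3 .$$

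The attack ends and a new waiting period begins.

In the second case the attack continues with $a$ and $b$ exchanged. For some $\theta\in(0,1]$, the new vectors are

$$g'=u-3z,\qquad h'=\theta g+(1-\theta)z,\qquad u'=h'+3g'=\theta g+3u-(8+\theta)z .$$

Since $z^1=0$, we have $s'=u^1\ge2s$, $(h')^1=\theta s$ and $(u')^1=\theta s+3u^1\ge6s$. In particular, (I1) persists. Put $\gamma_j=36\rho_j(\tau)\le1/2$ and update

$$\lambda_j'=\lambda_j\quad(j<i),\qquad\lambda_i'=\lambda_i+\gamma_i\Lambda,\qquad\lambda_j'=\lambda_j/6\quad(j>i).$$

We check (I2) in each coordinate $j\ge2$.

* For $j<i$, it follows from $z^j=0$ and the triangle inequality.
* For $j=i$, the target adds at most $3z^i=2s\gamma_i\Lambda\le\gamma_i\Lambda s'$ to the bound on $|(g')^i|$. It adds at most $9z^i=6s\gamma_i\Lambda\le\gamma_i\Lambda(u')^1$ to the bound on $|(u')^i|$.
* For $j>i$, we have $(g')^j=0$. Hence $|(u')^j|=|(h')^j|\le\lambda_j\max\{s,u^1/3\}\le\lambda_ju^1/2\le\lambda_j(u')^1/6$.

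For (I3), note that $\Lambda$ never decreases and that $\lambda'_i\le\Lambda$ when $i\ge3$. Moreover $H'\ge2H$, so $t\le12H'$.

*Growth of $\Lambda$.* Define $\alpha_2=1$, $\alpha_{j+1}=3\gamma_j\alpha_j$, and the potential

$$\Psi:=\log\Lambda+\sum_{j=3}^m\alpha_j\frac{\lambda_j}{\Lambda},$$

in which $\log\Lambda$ counts as the term of index 2. First hold the coefficients $\alpha_j$ fixed. A step with index $i$ raises the term of index $i$ by at most $\alpha_i\gamma_i$ and raises no other term. If $i<m$, then $\lambda_{i+1}>\Lambda/2$ by the choice of $i$. The term of index $i+1$ then falls by at least $\frac5{12}\alpha_{i+1}\ge\alpha_i\gamma_i$, which cancels the rise. Recomputing the coefficients at the later round can only lower $\Psi$. Hence each step raises $\Psi$ by at most

$$\alpha_m\gamma_m=3^{m-2}\prod_{j=2}^m\gamma_j\le108^{m-1}\prod_{j=2}^m\rho_j(\tau).\tag{3}$$

*Conclusion.* If infinitely many attacks end, then (a) holds. Otherwise, one attack lasts forever. Index its steps by $k=0,1,\dots$. Then $\tau_k\ge s_k\ge2^k$, so (3) gives

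$$\log\Lambda_k\le\Psi_k\le\Psi_0+108^{m-1}P(\tau_k).$$

By (I3), $\mathrm{Reg}^1_*(\tau_k)\ge s_k\ge\tau_k/(12\Lambda_k)$. This proves (b). □

**Corollary 2** *Consider almost sure guarantees of horizon-free learners against adaptive adversaries.*

*(i) For $\beta_1,\dots,\beta_m>0$, the bounds $\mathrm{Reg}^i(T)=O(T/\log^{\beta_i}T)$ are attainable together if and only if $\beta_2+\dots+\beta_m\le1$.*

*(ii) Let $\beta=1/(m-1)$. Regret $O(T/\log^\beta T)$ is attainable in all objectives. Conversely, there are $c'_m>0$ and an adversary against which every learner has, almost surely,*

$$\limsup_{T\to\infty}\ \frac{\log^\beta T}{T}\max_i\mathrm{Reg}^i_*(T)\ge c'_m .$$

**Proof** Both attainability claims are Theorem 3.

If $\beta_2+\dots+\beta_m>1$, choose $\beta_i'\in(0,\beta_i)$ for $i\ge2$ whose sum still exceeds 1, and take $\rho_i=L^{-\beta_i'}$ in Theorem 4. The assumed bounds exclude (a), and $P$ is bounded. Hence $\limsup\mathrm{Reg}^1_*(T)/T>0$, which proves (i).

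For (ii), take $\rho_i=cL^{-\beta}$, where $c>0$ satisfies $2(108c)^{m-1}<\beta$. Since $L(2^l)\ge l\log2$, we have $P(T)\le2c^{m-1}\log\log T+O(1)$. The limit superior in (ii) is at least $c/3$ under (a) and is infinite under (b). □

Polynomial rates remain impossible if one asks only for expected regret against an oblivious adversary.

**Theorem 5** *Suppose that a horizon-free learner has $\mathrm E[\mathrm{Reg}^2_*(T)]\le CT^\gamma$ for all $T$ and all reward sequences, where $0<\gamma<1$. Then $\limsup_{T\to\infty}\mathrm E[\mathrm{Reg}^1_*(T)]/T>0$ on some fixed infinite sequence.*

**Proof** Apply Lemma 2 with $n=K$, so that $s_0=K/40$. Let $V_0\ge\max\{2^{15},K\}$ be a power of two. Run stages with $i=2$ forever, using $Q_k=2^{15+k}$ and the updates from the proof of Theorem 2. Stage $k$ ends at a round $T_k\le V_{k+1}$. By Lemma 3 with horizon $3V_{k+1}$, it fails with probability at most $3CQ_k^4V_k^{\gamma-1}$.

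Since $V_k\ge2^{k(k-1)/2}V_0$, these probabilities sum to at most $p_0/2$ when $V_0$ is large. Also $\sum_k2^{13}/Q_k=1/2$. Thus, with probability at least $p_0/2$,

$$\mathrm{Reg}^1_*(T_k)\ge s_{k+1}\ge\frac{s_0}{2V_0}\,T_k\qquad\text{for all }k.$$

The reward sequence is determined by its first $K$ rounds. For at least one of the finitely many possibilities, the conditional probability of this event is at least $p_0/2$. □

## 6. Application to multiuser channel selection

Suppose that several secondary users repeatedly select rate–channel pairs. Each has $m$ ordered objectives whose rewards depend on everyone's selections, so each faces an adaptive adversary. Games with lexicographic utilities can fail to have exact equilibria [17], which calls for an approximate notion.

For a map $\phi$ from arms to arms, let

$$G_T(\phi):=\sum_{t=1}^T\big(\boldsymbol r_t(\phi(a(t)))-\boldsymbol r_t(a(t))\big).$$

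The *lexicographic swap regret* is (1) with maps $\phi$ in place of arms $b$. For $m=1$ it is the usual swap regret [18]. Call a distribution over joint selections an *$\epsilon$ lexicographic correlated equilibrium* if no user has a map $\phi$ that, in expectation, gains more than $\epsilon$ in some objective while losing nothing in any more important one. As in the scalar case [19], the definitions show that the empirical distribution of play is such an equilibrium whenever all swap regrets are at most $\epsilon T$.

**Corollary 3** *Fix $K$ and $m\ge2$. The minimax expected lexicographic swap regret for a known horizon is $\tilde\Theta(T^{1-1/(2m)})$. Corollary 2 also holds for lexicographic swap regret.*

**Proof** The lower bounds carry over because constant maps are allowed. The proof of Lemma 1 applies unchanged to $G_t(\phi)$ when $Z(T)$ denotes scalar swap regret. For fixed $K$ and given $T$, there is a bandit algorithm whose scalar swap regret against adaptive adversaries is $\tilde O(\sqrt T)$ with probability at least $1-T^{-2}$ [20]. Using it in the proof of Theorem 1 gives the first claim.

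This scalar bound holds simultaneously at all rounds up to $T$, since the adversary could switch to zero rewards at any time. Scalar swap regret is subadditive over time intervals. Restarting the base learner at powers of two therefore gives $Z(T)=\tilde O(\sqrt T)$ almost surely, and the proof of Theorem 3 applies. □

Thus, users who see only their own rewards can reach an $\epsilon$ lexicographic correlated equilibrium with high probability in $\tilde O(\epsilon^{-2m})$ rounds when $\epsilon$ is fixed in advance. The lower bounds apply to rules that protect each user against arbitrary behavior of the others. They do not exclude faster coordination among cooperating users.

## 7. Conclusion

We determined the cost of a lexicographic order against an adversary. With a known horizon, the product of the average regrets cannot fall below the order of the single-objective average regret, and fixed weights attain every point of this trade-off. Without a horizon, the optimal almost sure regret is $T/(\log T)^{1/(m-1)}$. For two objectives, the tolerance introduced in [1] makes the difference between square-root and nearly linear regret.

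We have not optimized the dependence of the constants on $m$ or of swap regret on $K$. For horizon-free regret in expectation, Theorems 3 and 5 show that the exponent of $T$ is 1, but they leave the exact subpolynomial factor open.
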